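# Optimal sketches for non-parametric regression: Kernels suffice beyond Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear sketch reduces the $n$ responses of a regression problem to $m$ numbers. Over the unit ball of a reproducing kernel Hilbert space, it is known that a sketch dimension proportional to the statistical dimension preserves the minimax risk. We study this question for the unit ball of an arbitrary Banach space of functions, on an arbitrary design. For every $m$ above a constant multiple of the statistical dimension, we determine the best risk attainable by any sketch and any estimator, up to logarithmic factors. It is the largest distortion that a prior on the class can have at the information rate carried by its $m$ leading principal components. A Gaussian sketch of a kernel matrix always attains this risk, even when kernel estimators are far from optimal. The result exposes a phase transition. Sobolev and Besov balls of smoothness $t>D/p$ in $D$ variables can be sketched to their statistical dimension with no logarithmic loss. Barron's class in three or more variables requires a polynomially larger sketch, whose exponent we determine.

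## 1 Introduction

In non-parametric regression, one observes responses
$$y_i=f^*(x_i)+\sigma w_i,\qquad i=1,\dots,n, \tag{1}$$
at fixed design points. The $w_i$ are independent standard Gaussians, and $f^*$ belongs to a known class $\mathcal F$. When $n$ is large, it is attractive to keep only a linear sketch $Ay\in\mathbb R^m$. Such a summary can be accumulated in one pass, added across machines, and updated when a response changes. The basic question is how small $m$ can be before the minimax risk deteriorates.

Yang, Pilanci and Wainwright [27] studied this question when $\mathcal F$ is the unit ball of a reproducing kernel Hilbert space (RKHS). Their estimator sees the responses only through $SKy$, where $K$ is the kernel matrix and $S$ is a random $m\times n$ matrix. For regular kernels and Gaussian $S$, they showed that it is minimax optimal once $m$ is proportional to the statistical dimension $d_n$. Later work has treated other regularizers, losses and sketch distributions [14, 21], again within Hilbert spaces.

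Many central classes are not Hilbert balls. Examples include functions of spatially varying smoothness, and the classes associated with neural networks. For these, linear estimators such as kernel ridge regression are polynomially suboptimal [11], and no subspace of dimension $d_n$ approximates the class well enough. Random projections can recover such functions from noiseless data [10]. However, they also mix the noise from all $n$ responses into every measurement, an effect known as noise folding [1]. It is therefore unclear both how large a sketch must be and what form it should take.

In this paper, we answer both questions for every symmetric convex class. Let $\mathfrak M(m)$ be the minimax risk when the sketch and the estimator are both optimized. We prove that for all $m\ge16d_n$, up to a factor of order $\log^2(2d_n)$,
$$\mathfrak M(m)\ \approx\ \sup_{v}\,D_v\Big(\frac{n}{2\sigma^2}\sum_{j\le m}\mu_j(v)\Big).$$
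Here $v$ ranges over random elements of the class, $D_v$ is Shannon's distortion-rate function, and the $\mu_j(v)$ are the eigenvalues of the second moment matrix of $v$. Moreover, any sketch can be replaced by one of the form $SKy$, with the same number of rows, at the cost of one logarithmic factor in risk.

The underlying upper bound has no logarithmic loss for standard classes. We use it to locate the boundary of the principle that sketch dimension equals statistical dimension. For instance, a convex Lipschitz function on an interval can be estimated at the rate $n^{-4/5}$ from $O(n^{1/5})$ linear statistics, on any design, by solving two least-squares problems. In contrast, Barron's class in four variables has $d_n\asymp n^{2/5}$, but the smallest rate-optimal sketch has $n^{7/10+o(1)}$ rows.

Section 2 formulates the problem and gives a lower bound. Section 3 states the main results, develops their consequences, and compares them with earlier work. Section 4 proves the main theorems, and Section 5 discusses what remains open. The remaining proofs are in the appendix.

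## 2 Problem formulation and background

### 2.1 Regression over the ball of a Banach space

Let $\mathcal F$ be convex, symmetric about zero, and bounded at each design point. We measure error by
$$\|\hat f-f^*\|_n^2=\frac1n\sum_{i=1}^n\big(\hat f(x_i)-f^*(x_i)\big)^2 .$$
Identify $f$ with the vector $\theta=n^{-1/2}(f(x_1),\dots,f(x_n))$, and let $\Theta\subset\mathbb R^n$ be the closure of the set of these vectors. With $Y=y/\sqrt n$, the model becomes
$$Y=\theta^*+\tau w,\qquad \theta^*\in\Theta,\qquad \tau^2=\sigma^2/n .$$
The loss is now the squared Euclidean norm $\|\hat\theta-\theta^*\|^2$. Our only assumption is that $\Theta$ is compact, convex and symmetric.

The *statistical dimension* $d_n$ is the least integer $d\ge1$ such that
$$\Theta\text{ can be covered by at most }e^d\text{ balls of radius }\tau\sqrt d. \tag{2}$$
Every larger integer also satisfies (2). The unsketched minimax risk is $O(\tau^2d_n)$, and it has exactly this order for the usual non-parametric classes [26]. For kernels with polynomial eigenvalue decay, $d_n$ has the same order as the statistical dimension in [27].

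### 2.2 Linear sketches and kernel sketches

A *sketch* is a random $m\times n$ matrix $A$, independent of the noise. Its law may depend on $\Theta$ and $\tau$ in any way. An estimator sees $AY$ and the random seed that generated $A$. We define
$$\mathfrak M(A)=\inf_{\hat\theta}\sup_{\theta^*\in\Theta}\mathbb E\|\hat\theta-\theta^*\|^2,\qquad \mathfrak M(m)=\inf_A\mathfrak M(A).$$
In particular, $\mathfrak M(n)$ is the unsketched minimax risk.

A *kernel sketch* has the form $A=SK$, where $K$ is a fixed positive semidefinite matrix and $S\in\mathbb R^{m\times n}$ has i.i.d. centered Gaussian entries. We write $\mathfrak M_K(m)$ for its risk.

For any sketch, let $P$ be the orthogonal projection onto the row space of $A$. The *mean projection* $Q=\mathbb EP$ belongs to the convex set
$$\mathcal Q_m=\{Q:\ 0\preceq Q\preceq I,\ \operatorname{tr}Q\le m\}.$$

We will use the minimax theorem of decision theory [20, Ch. 2]. For a dominated experiment with a compact action space and a bounded continuous loss, it states that the minimax risk is the supremum of the Bayes risks over finitely supported priors. Throughout, $c$ denotes a universal constant whose value may change.

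### 2.3 Complexity measures and a lower bound

For a random vector $v$, the distortion-rate function is
$$D_v(k)=\inf\big\{\mathbb E\|v-\mathbb E[v\mid U]\|^2:\ I(v;U)\le k\big\},$$
with mutual information measured in nats. It is non-increasing, and $D_{\lambda v}=\lambda^2D_v$.

Call $v$ *$b$-sub-Gaussian* if $\mathbb Ee^{\langle a,v\rangle}\le e^{b^2\|a\|^2/2}$ for all $a$. In that case,
$$\mathbb E\|\mathbb E[v\mid U]\|^2\le2b^2I(v;U),\qquad\text{and hence}\qquad D_v(k)\ge\mathbb E\|v\|^2-2b^2k. \tag{3}$$
This standard fact (see, e.g., [24]) follows from the Donsker–Varadhan inequality. The divergence of the conditional law of $v$ from its marginal law is at least $\langle a,\mathbb E[v\mid U]\rangle-b^2\|a\|^2/2$. Optimizing over $a$ and averaging over $U$ gives (3).

Let $\mu_1(v)\ge\mu_2(v)\ge\cdots$ be the eigenvalues of $\Sigma_v=\mathbb E\,vv^T$, extended by zeros. With suprema taken over random vectors $v$ with values in $\Theta$, define
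$$\Psi(m)=\sup_vD_v\Big(\frac1{2\tau^2}\sum_{j\le m}\mu_j(v)\Big),\qquad
\psi_Q(k)=\sup\big\{D_v(k):\ \mathbb E\,v^TQv\le2\tau^2k\big\}. \tag{4}$$
The two are linked by Ky Fan's identity
$$\max_{Q\in\mathcal Q_m}\operatorname{tr}(Q\Sigma_v)=\sum_{j\le m}\mu_j(v).$$
Rescaling $v$ also shows that
$$\psi_Q\le\lambda\,\psi_{Q'}\qquad\text{whenever }\lambda\ge1\text{ and }Q\succeq Q'/\lambda. \tag{5}$$

**Theorem 1 (Lower bound).** *Any sketch with $m$ rows and mean projection $Q$ satisfies*
$$\mathfrak M(A)\ \ge\ \sup_{k>0}\psi_Q(k)\ \ge\ \Psi(m).$$

This is Shannon's converse argument applied to sketches; see Appendix A.1. We also show there that if $R(t)$ is the unsketched minimax risk at noise level $t$, then
$$\Psi(m)\ge\frac1{16}\min\Big\{R(t),\ \frac{\tau^2R(t)^2}{mt^4}\Big\}\qquad\text{for all }t>0. \tag{6}$$

For the usual smoothness classes, $R(\tau)\asymp\tau^2d_n$, and $R(\lambda\tau)/R(\tau)$ grows like a positive power of $\lambda$. Letting $\lambda$ grow slowly in (6) then shows that no sketch with $m=o(d_n)$ is rate optimal. The range of interest is therefore $m\gtrsim d_n$.

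## 3 Main results and their consequences

We now show that Theorem 1 is essentially tight throughout this range, and then evaluate the resulting sketch dimension for particular classes.

### 3.1 General optimality of kernel sketches

For an integer $d\ge1$, let
$$\mathcal D(d)=\big\{\tfrac14,\tfrac12,1,2,\dots,2^{\lceil\log_2d\rceil}\big\}.$$

**Theorem 2 (Upper bound).** *Let $d\ge d_n$ and $m\ge16d$. For any $Q\in\mathcal Q_m$, the kernel matrix $K=Q^{1/2}$ satisfies*
$$\mathfrak M_K(m)\le c\sum_{k\in\mathcal D(d)}\psi_Q(k).$$

The lower bound is a maximum over rates $k$, and the upper bound is a dyadic sum of the same quantities. Combining them with a duality argument yields our main result.

**Theorem 3 (Minimax risk of sketching).** *Let $\Theta$ be any compact symmetric convex set, let $m\ge16d_n$, and put $L=\lceil\log_2d_n\rceil+3$.*

*(a) There is a kernel matrix $K$ such that*
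$$\Psi(m)\le\mathfrak M(m)\le\mathfrak M_K(m)\le cL^2\,\Psi(m).$$

*(b) For every sketch $A$ with $m$ rows, the kernel matrix $K=(\mathbb EP)^{1/2}$ satisfies $\mathfrak M_K(m)\le cL\,\mathfrak M(A)$.*

*(c) If $\Theta$ is invariant under a compact group of orthogonal matrices, then some $K$ commuting with that group satisfies $\mathfrak M_K(m)\le cL\,\mathfrak M(m)$.*

Part (b) says that a Gaussian sketch is nearly the best among all sketches with a given mean projection. Hashing, block structure and correlations between rows gain at most a logarithmic factor. Part (c) simplifies the design problem further. For a shift-invariant class on a periodic grid, a stationary kernel is nearly optimal, so only a spectral density has to be chosen.

**Proof intuition.** The first step is to undo the sketch. Half of the rows locate $K\theta^*$ roughly. Multiplying the residual of the other half by $S^T$ then produces an $n$-dimensional observation of $K\theta^*$ in nearly white noise of size $O(\tau)$.

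It remains to pass from $K\theta^*$ to $\theta^*$. Let $u$ be half the difference of two posterior draws. It lies in $\Theta$, and $Ku$ looks like pure noise. Therefore any $k$-nat description of $u$ has energy $O(\tau^2k)$ after multiplication by $K$. By convexity, that description is again a random element of $\Theta$, so it can be compressed to $k/2$ nats with distortion $O(\psi_Q(k/2))$. We repeat this halving, and the distortions add by orthogonality.

### 3.2 Corollaries for smoothness classes

Let $\gamma>0$ and $\kappa\ge0$. Given an orthonormal basis $\phi_1,\dots,\phi_n$, put
$$\|\theta\|_\gamma^2=\sum_jj^{2\gamma}\langle\phi_j,\theta\rangle^2 .$$
We call $\Theta$ a *$(\gamma,\kappa)$-class* if, for some such basis and every $k\ge0$, it can be covered by at most $e^k$ balls of $\|\cdot\|_\gamma$-radius $C_0(1+k)^{-\kappa}$.

Thus $\Theta$ lies in an RKHS with eigenvalues $j^{-2\gamma}$, and $\kappa$ measures how much smaller it is than the Hilbert ball. The case $\kappa=0$ is the polynomial-decay setting of [27]. In this subsection, $n$ is large, and constants may depend on $\sigma$, $C_0$ and the exponents.

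Put $\beta=\gamma+\kappa$. The unit ball of $\|\cdot\|_\gamma$ is covered by $e^k$ Euclidean balls of radius $O((1+k)^{-\gamma})$ [7]. Composing the two covers shows that $\Theta$ is covered by $e^k$ Euclidean balls of radius $O((1+k)^{-\beta})$. We may therefore fix a power of two $d\ge d_n$ with $d\asymp n^{1/(2\beta+1)}$. Define
$$\delta^2=\tau^2d\asymp n^{-\frac{2\beta}{2\beta+1}},\qquad
m_n=\begin{cases}d&\text{if }\kappa<\gamma,\\[2pt] \min\big\{d^{\kappa/\gamma},\ n(d/n)^{\gamma/\kappa}\big\}&\text{if }\kappa\ge\gamma.\end{cases}$$

**Corollary 1 (Sufficient sketch dimension).** *Let $\Theta$ be a $(\gamma,\kappa)$-class.*

*(a) Suppose $\kappa<\gamma$, and fix $a\in(1,\gamma/\kappa)$. For a sufficiently large constant $C$ and all $m\ge Cd$, the kernel matrix*
$$K=\sum_j\min\{1,(d/j)^{a/2}\}\,\phi_j\phi_j^T \tag{7}$$
*satisfies $\mathfrak M_K(m)\lesssim\delta^2$.*

*(b) If in addition $\kappa>1/2$, this risk is attained by solving two least-squares problems over $\Theta$.*

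*(c) If $\kappa\ge\gamma$, then for each $\epsilon>0$ and all $m\ge C_\epsilon n^\epsilon m_n$, some kernel sketch has risk $\lesssim\delta^2$.*

**Corollary 2 (Phase transition).** *Let $1\le p\le2$ and $\kappa=1/p-1/2$, and consider*
$$\Theta=\Big\{\theta:\ \sum_j\big(j^\gamma|\langle\phi_j,\theta\rangle|\big)^p\le1\Big\}. \tag{8}$$
*The unsketched minimax risk is of order $\delta^2$. Kernel sketches attain it with $O(m_n)$ rows if $\kappa<\gamma$, and with $O(n^\epsilon m_n)$ rows for any $\epsilon>0$ otherwise. In both cases, $m=o(m_n)$ implies $\mathfrak M(m)/\delta^2\to\infty$.*

So the statistical dimension is the right sketch dimension when $\kappa<\gamma$, and it is too small by a power of $n$ when $\kappa>\gamma$. Natural classes occur on both sides.

**Example 1 (Sobolev and Besov balls on any design).** Let $\mathcal F$ be the unit ball of $B^t_{p,q}([0,1]^D)$, with $1\le p\le2$, $1\le q\le\infty$ and $t>D/p$. Since $D/p\ge2D/p-D$, we can choose $r$ with
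$$\tfrac12\max\{D,t\}<r<t-D\big(\tfrac1p-\tfrac12\big).$$
We use two classical entropy estimates [4, 13]:

- $\mathcal F$ is covered by $e^k$ balls of radius $O((1+k)^{-(t-r)/D})$ in the Sobolev space $H^r$.
- The unit ball of $H^r$ is covered by $e^k$ balls of radius $O((1+k)^{-r/D})$ in the supremum norm.

Let $(\hat\mu_j,\phi_j)$ be the eigenpairs of the normalized kernel matrix of $H^r$. The evaluation vectors of the unit ball of $H^r$ form an ellipsoid containing a $j$-dimensional ball of radius $\hat\mu_j^{1/2}$. The second estimate with $k=j$, together with a comparison of volumes, gives $\hat\mu_j\lesssim j^{-2r/D}$ for every design. Hence $\|\theta\|_{r/D}\lesssim\|f\|_{H^r}$. By the first estimate, $\Theta$ is a $(\gamma,\kappa)$-class with $\gamma=r/D$ and $\kappa=(t-r)/D<\gamma$.

Consequently, on every design,
$$m\asymp n^{D/(2t+D)}\quad\text{rows give risk}\quad O\big(n^{-2t/(2t+D)}\big),$$
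which is the minimax rate for regular designs. If $t>D$, we may also take $r<t-D/2$, so that Corollary 1(b) applies. The case $D=p=1$, $t=2$, $q=\infty$ covers bounded convex Lipschitz functions.

**Example 2 (Barron's class).** Consider periodic functions on $[0,1]^D$ whose Fourier coefficients satisfy $\sum_\xi(1+|\xi|)|c_\xi|\le1$, the condition used by Barron [3] for neural network approximation. Take a regular grid as the design.

Aliasing only moves coefficients to lower frequencies, and the $j$-th frequency has size of order $j^{1/D}$. Thus $\Theta$ lies between two constant multiples of (8), with $p=1$ and $\gamma=1/D$. For $D\ge3$, the required sketch dimension is polynomially larger than $d$. For $D=4$, we have $d\asymp n^{2/5}$ and $m_n\asymp n^{7/10}$. As $D$ grows, the exponent of $d$ tends to $1/2$, while that of $m_n$ tends to one.

### 3.3 Comparison with earlier approaches

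The estimators in [27], like Nyström estimators, take values in an $m$-dimensional subspace chosen independently of the responses. Let $P$ be the projection onto that subspace. If $2m\le n$, then some $j\le2m$ has $\mathbb E\|P\phi_j\|^2\le1/2$. On the class (8), the risk of such an estimator is therefore at least $\frac12(2m)^{-2\gamma}$. Rate optimality then requires $m\gtrsim\min\{n,d^{1+\kappa/\gamma}\}$, which is polynomially larger than $m_n$ whenever $p<2$. Our results keep the sketch $SKy$ and change the way it is decoded.

The closest lower bound is due to Pilanci and Wainwright [23, Thm. 1]. It also works with $\mathbb EP$, but assumes $\|\mathbb EP\|_{\rm op}\lesssim m/n$, which excludes sketches tailored to the class. Candès and Davenport [6] allow arbitrary measurement matrices for sparse vectors, and our lower bound for (8) is in the same spirit. Without sketching, the minimax risk over convex sets is characterized by entropy [22, 26].

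In compressed sensing, Donoho [10] used multiscale measurements for noiseless Besov classes. Jalal et al. [19] proved that Gaussian measurements are nearly optimal for any prior, with noise added after measurement and error measured at the scale of that noise. Compressive statistical learning [17] gives sufficient sketch sizes for particular tasks. The threshold $\kappa=\gamma$ also appears as an elbow in locally private density estimation [5]. We are not aware of an earlier result that determines the risk of the best sketch of noisy responses over a general class.

A deterministic sketch is trivially a kernel sketch, with $K=P$. However, randomness cannot be dispensed with, for a reason familiar from [8].

**Example 3 (Failure of deterministic sketches).** Let $\sigma=1$ and $m=\lceil n^{2/3}\rceil$. With $B_1$ and $B_2$ the unit balls of $\ell_1^n$ and $\ell_2^n$, take
$$\Theta=B_1+\tfrac1{10}\sqrt{m/n}\,B_2 .$$
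For a fixed projection $P$ of rank at most $m$, some coordinate vector has $\|Pe_j\|^2\le m/n$. The two points $\pm(e_j-Pe_j)/10$ then lie in $\Theta\cap\ker P$. So every deterministic sketch has risk at least $1/200$ for large $n$.

On the other hand, Maurey's sampling argument covers $B_1$ by $e^k$ balls of radius $O(\sqrt{\log n/k})$. Hence $d_n\le m/16$ for large $n$. For $Q=(m/n)I$, we also get
$$\psi_Q(k)\lesssim\min\Big\{\frac km,\ \frac mn+\frac{\log n}k\Big\}.$$
By Theorem 2, a Gaussian sketch has risk $O(n^{-1/3}\log n)$.

## 4 Proofs

This section proves Theorems 2 and 3. The lower bounds and the corollaries are treated in the appendix.

### 4.1 Proof of Theorem 2

**A modulus of continuity.** Define
$$\omega=\max\{\|\theta\|:\ \theta\in\Theta,\ \|K\theta\|\le\tau\}.$$
For a maximizer $\theta$, let $v=\pm\theta/\sqrt2$ with a uniform sign. This vector is admissible for $\psi_Q(1/4)$ and is $(\omega/\sqrt2)$-sub-Gaussian. By (3),
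$$\omega^2\le4\psi_Q(1/4). \tag{9}$$

**Reduction to white noise.** Put $h=\lfloor m/2\rfloor\ge8d$. Keep $2h$ rows of $S$, and scale the entries to have variance $1/h$. The Chevet–Gordon inequality [18, Prop. 10.1] gives
$$\sqrt h\;\mathbb E\|SK\|_{\rm op}\le\|K\|_F+\sqrt{2h}\,\|K\|_{\rm op}\le2\sqrt m .$$
By Gaussian concentration, $\|SK\|_{\rm op}\le(2+\sqrt6)\sqrt{m/h}\le7$ with probability at least $1-e^{-3m}$.

On this event, the estimator adds independent $N(0,\tau^2(49I-SQS^T))$ noise to $SKY$. Splitting the rows into two equal blocks, it obtains
$$z_i=S_iK\theta^*+7\tau w^{(i)},\qquad i=1,2, \tag{10}$$
where the $w^{(i)}$ are independent $N(0,I_h)$ vectors given $S$.

Off this event, the estimator returns zero. This costs at most $\rho^2e^{-3m}$, where $\rho=\max_{\theta\in\Theta}\|\theta\|$. Since $\Theta$ contains a segment of length $2\rho$, condition (2) gives $\rho\le\tau\sqrt d\,e^d$. The cost is thus at most $\min\{\rho^2,\tau^2\}\le\omega^2$.

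In view of (9), it suffices to bound the minimax risk in model (10), with $S$ an unconditioned Gaussian matrix. We do so using two lemmas. In the first, $\theta^*$ may be random, independently of the sketch and the noise.

**Lemma 1 (Undoing the sketch).** *Consider model (10).*

*(a) Some estimate $\hat v$ based on $(S_1,z_1)$ satisfies $\mathbb E\|\hat v-K\theta^*\|^2\le c\tau^2h$.*

*(b) For any estimate $\hat v$ based on $(S_1,z_1)$, put*
$$r=z_2-S_2\hat v,\qquad \nu=\|r\|/\sqrt h,\qquad \tilde z=\hat v+S_2^Tr .$$
*Then*
$$\tilde z=K\theta^*+\nu g+\zeta, \tag{11}$$
*where $g\sim N(0,I_n)$ is independent of $\nu$, and*
$$\mathbb E\big[\nu^2+\|\zeta\|^2\big]\le c\big(\tau^2+\mathbb E\|\hat v-K\theta^*\|^2/h\big).$$

We say that $U$ is *generated from* $u$ if it is a function of $u$ and of independent randomness.

**Lemma 2 (Repeated compression).** *Let $u$ be a random vector in $\Theta$, and let $B\ge1$. Suppose that every $U$ generated from $u$ satisfies*
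$$\mathbb E\|K\,\mathbb E[u\mid U]\|^2\le B\tau^2\big(1+I(u;U)\big). \tag{12}$$
*Then $\mathbb E\|u\|^2\le12B\sum_{k\in\mathcal D(d)}\psi_Q(k)$.*

**Completing the proof.** By the minimax theorem, it is enough to bound the Bayes risk of an arbitrary prior on $\Theta$. Form $Z=(\tilde z,\nu)$ as in Lemma 1. Given $Z$, draw a conditionally independent copy $(\theta',g',\zeta')$ of $(\theta^*,g,\zeta)$, and put $u=(\theta^*-\theta')/2$.

By symmetry and convexity, $u\in\Theta$. Both triples satisfy (11) with the same $Z$, so
$$\mathbb E\|\theta^*-\mathbb E[\theta^*\mid Z]\|^2=2\,\mathbb E\|u\|^2,\qquad 2Ku=\nu(g'-g)+\zeta'-\zeta .$$

Now condition on $\nu$. Each of $g$ and $g'$ is standard Gaussian, and $\zeta'$ has the same law as $\zeta$. If $U$ is generated from $u$, then $I(g;U)$ and $I(g';U)$ are at most $I(u;U)$. Applying (3) to $g,g'$ and Jensen's inequality to $\zeta,\zeta'$ gives, under the conditional law,
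$$\mathbb E\|K\,\mathbb E[u\mid U]\|^2\le4\nu^2I(u;U)+2\,\mathbb E\|\zeta\|^2 .$$
Thus (12) holds conditionally on $\nu$, with
$$B=1+\big(4\nu^2+2\,\mathbb E[\|\zeta\|^2\mid\nu]\big)/\tau^2 .$$
Lemma 1 gives $\mathbb EB\le c$. Applying Lemma 2 and averaging over $\nu$ proves the theorem. ∎

#### 4.1.1 Proof of Lemma 1

(a) Since $\|K\|_{\rm op}\le1$, condition (2) provides a set $\mathcal N$ of at most $e^d$ points that covers $K\Theta$ to within $\tau\sqrt d$. Let $\hat v$ minimize $\|z_1-S_1v\|$ over $v\in\mathcal N$. Condition on $\theta^*$. For each $v$,
$$\|z_1-S_1v\|^2=\big(\|K\theta^*-v\|^2+49\tau^2h\big)X_v,\qquad X_v\sim\chi^2_h/h .$$
Comparing $\hat v$ with a point $v_0\in\mathcal N$ nearest to $K\theta^*$ yields
$$\|\hat v-K\theta^*\|^2\le50\,\tau^2h\;X_{v_0}\max_{v\in\mathcal N}X_v^{-1}.$$
Because $h\ge8d$,
$$\mathbb EX_v^{-2d}=\prod_{i=1}^{2d}\frac h{h-2i}\le2^{2d}.$$
The $L^{2d}$ norm of $\max_vX_v^{-1}$ is therefore at most $2\sqrt e$, and so is its $L^2$ norm. Since $\mathbb EX_{v_0}^2\le2$, the Cauchy–Schwarz inequality gives the claim.

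(b) Condition on $(\theta^*,\hat v)$. Write $\Delta=K\theta^*-\hat v=\|\Delta\|e$ with $e$ a unit vector, and put
$$a=S_2e,\qquad T=S_2(I-ee^T).$$
Then $r=\|\Delta\|a+7\tau w^{(2)}$, and $T$ is independent of $(a,w^{(2)})$. Given $(a,w^{(2)})$, the vector $T^Tr/\nu$ has law $N(0,I-ee^T)$.

Let $\eta$ be an independent standard Gaussian variable. Then $g=T^Tr/\nu+\eta e$ is standard Gaussian and independent of $\nu$. Since $S_2^Tr=\langle a,r\rangle e+T^Tr$, identity (11) holds with
$$\zeta=\Big(\|\Delta\|\big(\|a\|^2-1\big)+7\tau\langle a,w^{(2)}\rangle-\nu\eta\Big)e .$$
As $a\sim N(0,I_h/h)$, the conditional second moments are
$$\mathbb E\nu^2=\|\Delta\|^2/h+49\tau^2,\qquad \mathbb E\|\zeta\|^2=3\|\Delta\|^2/h+98\tau^2 .$$
Averaging over $\Delta$ completes the proof. ∎

#### 4.1.2 Proof of Lemma 2

The argument borrows two ideas: limiting information by quantizing a parameter, as in Dong and Van Roy [9], and iterating across scales, as in the duality theory of metric entropy [2].

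Let $\bar k=\max\mathcal D(d)$, and fix $\epsilon>0$. For $k=\bar k,\bar k/2,\dots,1/2$, we construct a vector $v_k=\mathbb E[u\mid W_k]$, with $W_k$ generated from $u$, such that
$$\mathbb E\|Kv_k\|^2\le4B\tau^2k. \tag{13}$$
By convexity, each $v_k$ takes values in $\Theta$.

**First step.** Take $W_{\bar k}=u$, so that $v_{\bar k}=u$. Let $U$ be the index of a ball in the cover (2) that contains $u$. Then $I(u;U)\le d$ and $\mathbb E\|u-\mathbb E[u\mid U]\|^2\le\tau^2d$. By orthogonality and (12),
$$\mathbb E\|Ku\|^2\le\tau^2d+B\tau^2(1+d),$$
which implies (13).

**Halving step.** Suppose that (13) holds for some $k\ge1$. Then $v_k/\sqrt{2B}$ is admissible in the definition of $\psi_Q(k)$. Hence there is a variable $W_{k/2}$, generated from $v_k$ with fresh randomness, such that
$$I(v_k;W_{k/2})\le k,\qquad \mathbb E\|v_k-\mathbb E[v_k\mid W_{k/2}]\|^2\le2B\psi_Q(k)+\epsilon .$$
Since $\mathbb E[u\mid W_k,W_{k/2}]=v_k$, we have
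$$v_{k/2}:=\mathbb E[u\mid W_{k/2}]=\mathbb E[v_k\mid W_{k/2}].$$
Data processing gives $I(u;W_{k/2})\le k$. By (12),
$$\mathbb E\|Kv_{k/2}\|^2\le B\tau^2(1+k)\le2B\tau^2k,$$
which is (13) at $k/2$. Orthogonality also gives
$$\mathbb E\|v_k\|^2\le\mathbb E\|v_{k/2}\|^2+2B\psi_Q(k)+\epsilon. \tag{14}$$

**Last step.** By rescaling, every $\theta\in\Theta$ satisfies $\|\theta\|^2\le\omega^2(1+\|K\theta\|^2/\tau^2)$. Combining this with (13) and (9),
$$\mathbb E\|v_{1/2}\|^2\le(1+2B)\,\omega^2\le12B\,\psi_Q(1/4).$$
Summing (14) over $k$ and letting $\epsilon\to0$ proves the lemma. ∎

### 4.2 Proof of Theorem 3

Part (b) follows from Theorems 1 and 2, because $\mathcal D(d_n)$ has $L$ elements.

For part (c), take a sketch $A$ whose risk is within a factor of two of $\mathfrak M(m)$. Replace it by $AO$, where $O$ is drawn from the Haar measure of the group. The risk does not increase, since $OY$ follows the same model with mean $O\theta^*\in\Theta$. The new mean projection $\mathbb E[O^TPO]$ commutes with the group, and so does its square root. Now apply part (b).

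For part (a), Theorem 1 gives the lower bound, and it remains to find $K$. We claim that for each $k>0$, some $Q_k\in\mathcal Q_m$ satisfies
$$\psi_{Q_k}(k)\le8\Psi(m). \tag{15}$$
Let $\mathcal V$ be the set of random vectors in $\Theta$ with $D_v(k)>2\Psi(m)$. If $\mathcal V$ is empty, then $Q_k=0$ will do.

Otherwise, let $\bar v=v_J$ be a finite mixture of members $v_i$ of $\mathcal V$, with random index $J$. Suppose that $U$ is generated from $\bar v$ and that $I(\bar v;U)\le k/2$. Then
$$I(\bar v;U\mid J)\le I(\bar v,J;U)=I(\bar v;U)\le k/2 .$$
By Markov's inequality, the indices $i$ with $I(\bar v;U\mid J=i)\le k$ have total probability at least $1/2$. It follows that
$$D_{\bar v}(k/2)\ge\tfrac12\min_iD_{v_i}(k)>\Psi(m).$$
Since $D_{\bar v}$ is non-increasing, the definition of $\Psi(m)$ forces
$$\max_{Q\in\mathcal Q_m}\operatorname{tr}(Q\Sigma_{\bar v})=\sum_{j\le m}\mu_j(\bar v)>\tau^2k .$$

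The matrices $\Sigma_{\bar v}$ form a convex set, and $\mathcal Q_m$ is compact and convex. The minimax theorem for bilinear functions therefore gives a single $Q_k\in\mathcal Q_m$ with
$$\mathbb E\,v^TQ_kv\ge\tau^2k\qquad\text{for all }v\in\mathcal V .$$
If $v$ takes values in $\Theta$ and $\mathbb E\,v^TQ_kv\le2\tau^2k$, then $v/2\notin\mathcal V$, so $D_v(k)\le8\Psi(m)$. This proves (15).

Finally, let $Q=L^{-1}\sum_{k\in\mathcal D(d_n)}Q_k\in\mathcal Q_m$. By (5), we have $\psi_Q(k)\le8L\,\Psi(m)$ for each $k\in\mathcal D(d_n)$. Theorem 2 completes the proof. ∎

## 5 Discussion

We have determined, up to logarithmic factors, the minimax risk of regression from $m\ge16d_n$ linear statistics over any symmetric convex class. The sketch $SKy$, introduced to accelerate kernel ridge regression, is nearly optimal for all such classes. The principle that one can sketch to the statistical dimension extends to the Sobolev and Besov balls of Example 1, and fails beyond the threshold $\kappa=\gamma$.

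Several questions remain. We do not know whether the logarithmic factors in Theorem 3 are necessary. The estimator behind Theorem 2 comes from the minimax theorem, and we give an explicit convex procedure only in the setting of Corollary 1(b). Finally, our general lower bound concerns sketches fixed before the responses are seen. It would be interesting to find the analogue of $\Psi(m)$ when the rows may be chosen over several passes.

## Appendix A. Technical proofs

### A.1 Proof of Theorem 1 and of the bound (6)

Let $v$ be admissible for $\psi_Q(k)$, and take $\theta^*=v$, independently of the seed. Given the seed, observing $AY$ is equivalent to observing $PY$. The divergence between the laws of $PY$ under means $v$ and $0$ is $\|Pv\|^2/(2\tau^2)$. Hence every estimator satisfies
$$I(v;\hat\theta)\le\frac{\mathbb E\|Pv\|^2}{2\tau^2}=\frac{\mathbb E\,v^TQv}{2\tau^2}\le k ,$$
so its Bayes risk is at least $D_v(k)$. This proves the first inequality. The second holds because, by Ky Fan's identity, each $v$ is admissible at $k=\sum_{j\le m}\mu_j(v)/(2\tau^2)$.

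To prove (6), choose a prior whose Bayes risk $R'$ at noise level $t$ is arbitrarily close to $R(t)$. Draw $\theta$ from this prior, and draw $\theta'$ from the posterior given $\theta+tw$. Then $\theta+tw=\theta'+tw'$, where $w'$ is also standard Gaussian.

The vector $v=(\theta-\theta')/2=t(w'-w)/2$ lies in $\Theta$ and has $\mathbb E\|v\|^2=R'/2$. By the Cauchy–Schwarz inequality it is $t$-sub-Gaussian, so $\Sigma_v\preceq t^2I$. Applying (3) to $\lambda v$ with $\lambda\in(0,1]$ gives
$$\Psi(m)\ge\lambda^2R'/2-\lambda^4t^4m/\tau^2 .$$
The choice $\lambda^2=\min\{1,\tau^2R'/(4mt^4)\}$ yields (6). ∎

### A.2 Proof of Corollary 1

Let $\Pi_N$ be the projection onto the span of $\phi_1,\dots,\phi_N$, with $\Pi_N=I$ for $N\ge n$. By the definition of a $(\gamma,\kappa)$-class, for every $k>0$,
$$(I-\Pi_N)\Theta\ \text{ is covered by }e^k\text{ balls of radius }O(N^{-\gamma}k^{-\kappa}). \tag{16}$$

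**Parts (a) and (c).** Suppose that $Q\succeq q\,\Pi_N$. Approximate $\Pi_Nv$ by zero, and quantize $(I-\Pi_N)v$ using (16). This gives
$$\psi_Q(k)\lesssim\tau^2k/q+N^{-2\gamma}k^{-2\kappa}\,\mathbf 1\{N<n\}. \tag{17}$$

Fix $0<a<a'<\gamma/\kappa$. For $k\in\mathcal D(d)$, put
$$N_k=\min\big\{n,\ \lceil d\,(d/k)^{1/a'}\rceil\big\},\qquad \bar N=N_{1/4}.$$
Let $Q$ have eigenvectors $\phi_j$, with eigenvalues $\min\{1,(d/j)^a\}$ for $j\le\bar N$. Apply (17) with $N=N_k$ and $q\gtrsim(k/d)^{a/a'}$. Since $\delta^2=\tau^2d\asymp d^{-2\beta}$, we obtain
$$\psi_Q(k)\lesssim\delta^2\Big\{(k/d)^{1-a/a'}+(k/d)^{2(\gamma/a'-\kappa)}\Big\}.$$
Both exponents are positive, so the sum over $k\in\mathcal D(d)$ is $O(\delta^2)$. This holds whatever the eigenvalues of $Q$ beyond $\bar N$. Theorem 2 applies as soon as $m\ge\max\{16d,\operatorname{tr}Q\}$.

If $\kappa<\gamma$ and $a>1$, take $Q=K^2$ with $K$ as in (7). Then $\operatorname{tr}Q\lesssim d$, which proves (a).

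If $\kappa\ge\gamma$, then $a<1$. Set the remaining eigenvalues to zero, so that
$$\operatorname{tr}Q\lesssim d^a\bar N^{1-a}\lesssim\min\big\{n(d/n)^a,\ d^{\,a+(1-a)(1+1/a')}\big\}.$$
As $a$ and $a'$ increase to $\gamma/\kappa$, the last exponent tends to $\kappa/\gamma$. Thus $\operatorname{tr}Q\lesssim n^\epsilon m_n$ for suitable $a$ and $a'$. Since $m_n\ge d$, this proves (c).

**Part (b).** We work in model (10); the reduction to it adds at most $\tau^2$ to the risk. The estimator is
$$\theta^\circ\in\arg\min_{\theta\in\Theta}\|z_1-S_1K\theta\|^2,\qquad
\hat\theta=\arg\min_{\theta\in\Theta}\big\|\theta^\circ+K^{-1}S_2^T(z_2-S_2K\theta^\circ)-\theta\big\|^2 .$$

Write $\mathcal W(T)=\mathbb E\sup_{u\in T}\langle g,u\rangle$ for the Gaussian width. Suppose that for all $k>0$, the set $T$ is covered by $e^k$ balls of radius $O(\delta\min\{1,(k_0/k)^\alpha\})$, where $\alpha>1/2$. Dudley's entropy bound [25] then gives
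$$\mathcal W(T)\lesssim\delta\int_0^\infty\min\{1,(k_0/k)^\alpha\}\,\frac{dk}{\sqrt k}\lesssim\delta\sqrt{k_0}. \tag{18}$$

*The first fit.* The error $\Delta=K(\theta^*-\theta^\circ)$ lies in $2K\Theta$. Optimality of $\theta^\circ$ gives $\|S_1\Delta\|\le14\tau\|w^{(1)}\|$.

Let $T_1=\{u\in2K\Theta:\|u\|=\delta\}$. If $T_1$ is empty, then $\|\Delta\|<\delta$. Otherwise, (18) with $\alpha=\beta$ gives $\mathcal W(T_1)\lesssim\delta\sqrt d$. Gordon's theorem [15, 16] states that
$$\sqrt h\,\min_{u\in T_1}\|S_1u\|\ge\delta\big(\sqrt{h-1}-s\big)-\mathcal W(T_1)$$
with probability at least $1-e^{-s^2/2}$. Take $s=\sqrt h/4$. When $h/d$ exceeds a sufficiently large constant, we get $\min_{T_1}\|S_1u\|\ge\delta/2$, and rescaling gives
$$\|\Delta\|\le\max\{\delta,\ 28\tau\|w^{(1)}\|\}.$$
On the exceptional event, $\|\Delta\|=O(1)$, and this event has probability at most $e^{-h/32}=O(1/n)$. Hence $\mathbb E\|\Delta\|^2\lesssim\tau^2h$. Lemma 1(b), with $\hat v=K\theta^\circ$, now gives (11) with $\mathbb E[\nu^2+\|\zeta\|^2]\lesssim\tau^2$.

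*The second fit.* The estimate $\hat\theta$ is the projection of $K^{-1}\tilde z$ onto $\Theta$. Its error $u=\hat\theta-\theta^*$ therefore satisfies
$$\|u\|^2\le\langle\nu g+\zeta,\ K^{-1}u\rangle .$$
Let $T_2=2\Theta\cap\delta B_2$, and put $H=\sup_{u'\in K^{-1}T_2}\langle\nu g+\zeta,u'\rangle$. Rescaling $u$ into $T_2$ shows that $\|u\|\le\max\{\delta,H/\delta\}$.

The radius of a symmetric set is at most a constant times its width. Together with Gaussian concentration and the independence of $g$ and $\nu$, this gives
$$\mathbb EH^2\lesssim\tau^2\,\mathcal W(K^{-1}T_2)^2 .$$

To bound the width, split the coordinates into the block $j\le d$ and the blocks $2^\ell d<j\le2^{\ell+1}d$, for $\ell\ge0$. On the $\ell$-th block, $K^{-1}$ has norm $O(2^{\ell a/2})$. By (16), the set $(I-\Pi_{2^\ell d})T_2$ satisfies the hypothesis of (18) with $\alpha=\kappa$ and $k_0=d\,2^{-\ell\gamma/\kappa}$. Since linear contractions do not increase Gaussian width,
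$$\mathcal W(K^{-1}T_2)\lesssim\delta\sqrt d\,\Big(1+\sum_{\ell\ge0}2^{\ell(a-\gamma/\kappa)/2}\Big)\lesssim\delta\sqrt d .$$
Thus $\mathbb EH^2\lesssim\delta^4$, and $\mathbb E\|u\|^2\lesssim\delta^2$. ∎

### A.3 Proof of Corollary 2

Carl [7] showed that for $\epsilon>0$, the diagonal operator with entries $j^{-\epsilon}$, acting from $\ell_p$ to $\ell_2$, has $k$-th dyadic entropy number of order $k^{-\epsilon-1/p+1/2}$. So (8) is a $(\gamma-\epsilon,\kappa+\epsilon)$-class for each $\epsilon\in(0,\gamma)$. This perturbation leaves $\beta$ unchanged. For small $\epsilon$, it preserves the inequality $\kappa<\gamma$ when that holds, and otherwise changes $m_n$ by a factor $n^{O(\epsilon)}$. The upper bounds therefore follow from Corollary 1.

For the lower bounds, fix integers $1\le k\le N\le n$, and put $m'=\min\{m,N\}$. In the basis $(\phi_j)$, let $v$ be supported on a uniformly random $k$-subset of $\{1,\dots,N\}$. Give its nonzero entries independent signs and a common magnitude $b$, where
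$$b^2=\min\big\{N^{-2\gamma}k^{-2/p},\ N\tau^2/(2m')\big\}.$$
Then $v$ lies in $\Theta$, it is $b$-sub-Gaussian, and $\Sigma_v=(kb^2/N)\,\Pi_N$. The rate in the definition of $\Psi(m)$ is at most $k/4$. By (3),
$$\Psi(m)\ge\frac{kb^2}2\ge\frac14\min\Big\{N^{-2\gamma}k^{-2\kappa},\ \frac{kN\tau^2}{m'}\Big\}. \tag{19}$$
Taking $k=N=d$ shows that $\mathfrak M(n)\gtrsim\delta^2$. Now suppose that $m=o(m_n)$.

**Case 1: $\kappa<\gamma$.** Take $k=N=\lceil\lambda d\rceil$ with $\lambda=(m/d)^{1/3}$. By (19),
$$\Psi(m)/\delta^2\gtrsim\min\{\lambda^{-2\beta},\ \lambda^2d/m\}\to\infty .$$

**Case 2: $\kappa\ge\gamma$.** Put $x=\max\{1/d,(d/n)^{\gamma/\kappa}\}$. Then $x\to0$, $d\,x^{-\kappa/\gamma}\le n$ and $d\,x^{1-\kappa/\gamma}=m_n$. Take
$$\lambda=\max\{x,\sqrt{m/m_n}\},\qquad k=\lceil xd\rceil,\qquad N=\lceil\lambda d\,x^{-\kappa/\gamma}\rceil .$$
We have $1\le k\le N\le n$ for large $n$, and (19) gives
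$$\Psi(m)/\delta^2\gtrsim\min\{\lambda^{-2\gamma},\ \lambda m_n/m\}\to\infty .$$

In both cases, Theorem 1 completes the proof. ∎
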